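# HOW MUCH DOES THE CONTRACTION CONDITION BUY? EXACT MINIMAX RISK AND A THRESHOLD AT RADIUS ONE FOR SAME-REALIZATION PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The condition $\sum_j|\theta_j|<1$ is usually imposed on an AR($\infty$) process to make it stationary and weakly dependent. We ask what this condition alone is worth for predicting the next value of the observed series. For stationary Gaussian autoregressions of order $p=o(n)$ with $\sum_j|\theta_j|<B$, and $p$ somewhat larger than $\sqrt n$, the minimax excess risk is asymptotic to $\sigma^2B\sqrt{2\log(p/\sqrt n)/n}$ for every $B\le1$. This includes $B=1$, where neither the variance nor the mixing time is bounded. For every $B>1$, the minimax risk is at least $\sigma^2\lfloor (p-1)/2\rfloor/n$. With $n/3$ lags, uniformly consistent prediction is possible if and only if $B\le 1$. The upper bound is non-asymptotic. It also covers sub-Gaussian noise and infinite order, with a truncation term whose constant is optimal.

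**Key words:** Autoregressive process, contraction, minimax risk, same-realization prediction, aggregation.

## 1 Introduction

Let $X_1,\dots,X_n$ be consecutive values of the stationary solution of

$$X_t=\mu_t+\sigma\xi_t,\qquad \mu_t=\sum_{j\ge1}\theta_jX_{t-j},\qquad t\in\mathbb Z,\tag{1.1}$$

where the $\xi_t$ are i.i.d. with mean zero and variance one. Kamila [14] studies the prediction of $X_{n+1}$ under

$$\mathbf{A1}:\qquad \|\theta\|_1=\sum_{j\ge 1}|\theta_j|<1,$$

the linear case of the contraction condition of [5]. The role of **A1** there is probabilistic. Combined with a polynomial decay of $\theta_j$, it provides a rate of $\tau$-mixing. The statistical difficulty is controlled separately, by fitting only $O(\log n)$ lags.

As a condition for stationarity, **A1** is merely sufficient, and the constant 1 looks like a convenience. We ask two questions. *How well can one predict under **A1** alone? Does anything change when 1 is replaced by a slightly larger number?*

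In regression, an $\ell^1$ constraint gives a risk that depends only logarithmically on the number of regressors [4, 20]. That risk, however, grows with the scale of the regressors. Under **A1** the regressors can have arbitrarily large variance, and their correlations need not decay within the sample.

Efficiency of order selection was proved in [19], and for same-realization prediction in [11]. Finite-sample bounds are given in [8], and sharp oracle inequalities under general weak dependence in [12]. These results concern orders below $\sqrt n$, and a fixed process or a class with controlled dependence.

Closest to our setting, [15] analyses the Lasso for long autoregressions with $\|\theta\|_1$ bounded away from one. Its constants depend on the ratio of the extreme values of the spectral density. Stability or dependence constants also enter [1, 2, 16]. Unit roots are allowed in [7], at a cost polynomial in the dimension, and in [10], which studies variable selection. We know of no earlier bound that is logarithmic in the order and uniform over **A1**. Nor do we know of an exact minimax constant for these $\ell^1$ classes, even with a stability margin.

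Our contributions are the following.

(i) We prove a risk bound under **A1** that involves no stability margin, mixing coefficient or bound on $\mathbb E X_0^2$.

(ii) We find the exact asymptotic minimax risk for every radius $B\le1$. It equals the value found in [4] for an orthonormal design.

(iii) We show that the logarithmic dependence on the order is lost for every $B>1$.

Section 2 describes the predictor and the two facts on which it rests. Section 3 states the results, Section 4 gives examples, and the proofs are in Section 5. No result of [14] is used.

## 2 Aggregation Approach and Preliminary Results

### 2.1 Aggregation Approach

Write $\theta(z)=\sum_j\theta_jz^j$. We call $\theta\in\ell^1$ *causal* if $1-\theta(z)\ne0$ for $|z|\le1$, which holds under **A1**. Then $X_t$ is a linear combination of $\xi_t,\xi_{t-1},\dots$ with summable coefficients. The excess risk of a predictor $\varphi=\varphi(X_1,\dots,X_n)$ is

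$$\ell(\varphi,\theta)=\mathbb E(X_{n+1}-\varphi)^2-\sigma^2=\mathbb E(\varphi-\mu_{n+1})^2 .$$

This is the error at time $n+1$ on the observed trajectory, not an in-sample average. We treat $\sigma$ as known.

Fix $B\in(0,1]$, $\delta\in(0,1/10]$ and integers $K,k\ge1$ with $T:=n-2K\ge1$. Put $Z_t=(X_{t-1},\dots,X_{t-K})^\top$ and

$$L=\log\Big(e\Big(1+\frac{2K}k\Big)\Big),\qquad r=B\sqrt{\frac{2L}T},\qquad \eta=\frac{kr}{B^2\sigma^2},\qquad H=\sqrt{\frac{\delta}{4\eta}}.\tag{2.1}$$

**Pilot.** Let $\widehat v_t$ be a measurable minimizer of $\max_{t-K\le s<t}|X_s-\langle v,Z_s\rangle|$ over $\|v\|_1\le1$, chosen by the same rule for all $t$. This is a linear program. Set $c_t=\langle\widehat v_t,Z_t\rangle$, and let $[x]_t$ be the projection of $x$ onto $[c_t-H,c_t+H]$.

**Candidates.** Let $\mathcal N$ be the set of averages of $k$ vectors, not necessarily distinct, from $\{0,\pm Be_1,\dots,\pm Be_K\}$. Then $|\mathcal N|\le\binom{2K+k}{k}\le e^{kL}$. At time $t$, the candidate $v\in\mathcal N$ forecasts $y_t(v)=[\langle v,Z_t\rangle]_t$.

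**Weights.** For a starting time $s$, let $w^s_s$ be uniform on $\mathcal N$. For $t\ge s$ define

$$f^s_t=\sum_{v\in\mathcal N}w^s_t(v)y_t(v),\qquad w^s_{t+1}(v)=w^s_t(v)\Big(1+\eta\,\big([X_t]_t-f^s_t\big)\big(y_t(v)-f^s_t\big)\Big).\tag{2.2}$$

Since $4\eta H^2=\delta<1$, the weights stay positive. By the definition of $f^s_t$, they keep total mass one.

**Predictor.** We average over the starting time:

$$\widehat X_{n+1}=\frac1T\sum_{s=n+2-T}^{n+1}f^s_{n+1}.\tag{2.3}$$

This is a function of $X_1,\dots,X_n$.

Several ingredients are borrowed. The set $\mathcal N$ comes from Maurey's sampling argument [18], as used for aggregation in [20]. The update (2.2) is the Prod rule of [3], applied to linearized excess losses as in [6]; see also [21]. Averaging over starting times is used for Markov chains in [9]. Preliminary forecasts are used to handle unbounded signals in [17]. The steps specific to **A1** are Propositions 1 and 2 below.

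### 2.2 Notations

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ is the $j$-th coordinate vector.
- $\mathcal F_t=\sigma(\xi_s,s\le t)$ and $x_+=\max(x,0)$.
- Integrals over frequencies are taken against $d\lambda/2\pi$ on $[-\pi,\pi]$. The spectral density of $X$ is therefore $\sigma^2|1-\theta(e^{i\lambda})|^{-2}$.

### 2.3 Preliminary Results

Since $\mathbb EX_0^2$ is unbounded over **A1**, we place the sub-Gaussian assumption on the noise:

$$\mathbf{A2'}:\qquad \mathbb E e^{u\xi_0}\le e^{\kappa^2u^2/2}\quad\text{for all }u\in\mathbb R .$$

Let $\|\theta\|_1\le B$. Put $q_0=1-\|\theta\|_1/B$ and $U_{t,0}=0$. For $j\ge1$ put $q_j=|\theta_j|/B$ and $U_{t,j}=B\,\mathrm{sgn}(\theta_j)X_{t-j}$. Then $\mu_t=\sum_{j\ge0}q_jU_{t,j}$ is a convex combination. Define

$$\omega=\sum_{j>K}q_j,\qquad m_t=\frac1{1-\omega}\sum_{j=0}^Kq_jU_{t,j},\qquad V_t=\frac1{1-\omega}\sum_{j=0}^Kq_j(U_{t,j}-m_t)^2 .$$

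The terms $U_{t,j}$ may be very large. Their dispersion, however, is bounded by the noise level.

**Proposition 1.** *If $\theta$ is causal, $\|\theta\|_1\le B\le1$ and $\omega<1$, then*

$$\mathbb EV_t\le\frac{B^2\sigma^2}{1-\omega},\qquad \mathbb E(\mu_t-m_t)^2\le\frac{B^2\sigma^2\omega}{1-\omega}.$$

*Proof.* We have $\mathbb E\mu_t^2=\mathbb EX_0^2-\sigma^2$. Hence

$$\mathbb E\sum_{j\ge0}q_j(U_{t,j}-\mu_t)^2=\sigma^2-\big(1-B\|\theta\|_1\big)\mathbb EX_0^2.\tag{2.4}$$

As $B\|\theta\|_1\le B^2\le 1$ and $\mathbb EX_0^2\ge\sigma^2$, this is at most $B^2\sigma^2$. That settles the case $\omega=0$.

If $\omega>0$, note that $\sum_{j>K}q_j(U_{t,j}-\mu_t)=-(1-\omega)(m_t-\mu_t)$. The Cauchy–Schwarz inequality gives

$$\sum_{j\ge0}q_j(U_{t,j}-\mu_t)^2\ge(1-\omega)V_t+\Big(1-\omega+\frac{(1-\omega)^2}{\omega}\Big)(m_t-\mu_t)^2 .$$

The last coefficient equals $(1-\omega)/\omega$, and both bounds follow. ∎

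The second fact is a deterministic maximum principle.

**Proposition 2.** *Let $\theta'\in\mathbb R^K$ satisfy $\|\theta'\|_1\le1$, and put $\varepsilon_s=X_s-\langle\theta',Z_s\rangle$. Then*

$$|X_t-c_t|\le3\max_{t-K\le s\le t}|\varepsilon_s| .$$

*Proof.* Fix $t$, let $v=\widehat v_t$, and put $R_s=X_s-\langle v,Z_s\rangle$ for all $s$. Linear filters commute, so

$$R_t=\sum_{j=1}^K\theta'_jR_{t-j}+\varepsilon_t-\sum_{j=1}^Kv_j\varepsilon_{t-j}.$$

By the minimality of $v$, $\max_{t-K\le s<t}|R_s|\le\max_{t-K\le s<t}|\varepsilon_s|$. Each of the three terms is therefore at most $\max_{t-K\le s\le t}|\varepsilon_s|$ in absolute value. ∎

## 3 Minimax Bounds for Same-Realization Prediction

**Theorem 3.1.** *Assume **A2′** and $4kr\log^2n\le\delta B^2$. Let $\theta$ be causal, with $\|\theta\|_1\le B\le 1$ and $\omega=B^{-1}\sum_{j>K}|\theta_j|\le1/2$. Then*

$$\frac{\ell(\widehat X_{n+1},\theta)^{1/2}}{\sigma}\le\frac{B\sqrt\omega+\sqrt r}{(1-5\delta)\sqrt{1-\omega}}+C\sqrt{\frac r{k\delta}},\tag{3.1}$$

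*where $C$ depends only on $\kappa$.*

For Gaussian noise, define the minimax risk

$$\mathcal R_n(p,B)=\inf_\varphi\ \sup\big\{\ell(\varphi,\theta)/\sigma^2:\ \theta\in\mathbb R^p\text{ causal},\ \|\theta\|_1<B\big\}.$$

For $B=1$, the supremum runs over all AR($p$) processes that satisfy **A1**.

**Theorem 3.2.** *Fix $B\in(0,1]$. Let $p=p_n\le n$ satisfy $\log(p/\sqrt n)/\log\log n\to\infty$. Then*

$$\mathcal R_n(p,B)\ge(1+o(1))\,B\sqrt{\frac{2\log(p/\sqrt n)}n},\tag{3.2}$$

*and equality holds if $p=o(n)$.*

**Theorem 3.3.** *For every $B>1$ and all $1\le p\le n$,*

$$\mathcal R_n(p,B)\ge\frac{\lfloor(p-1)/2\rfloor}{n}.$$

These results call for some comments.

- For $p=\lfloor n^\alpha\rfloor$ with $1/2<\alpha<1$, the risk under **A1** is asymptotic to $\sqrt{(2\alpha-1)\log n/n}$. At any larger radius it is at least $(1/2+o(1))\,n^{\alpha-1}$.
- The bound of Theorem 3.3 does not depend on $B$. It therefore persists when $B=B_n$ decreases to 1, however fast.
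- The prior used for (3.2) concentrates on processes close to white noise. To first order, allowing processes near the boundary of **A1** costs nothing.
- For $B>1$ we claim only a lower bound. We do not determine the risk for $p\lesssim\sqrt n$.

The truncation term in (3.1) is also sharp.

**Proposition 3.** *Let the noise be Gaussian and $\omega\in(0,1)$. For all $n$ and $K$, and every predictor $\varphi$,*

$$\sup\Big\{\ell(\varphi,\theta):\ \|\theta\|_1<1,\ \sum_{j>K}|\theta_j|\le\omega\Big\}\ge\frac{\sigma^2\omega}{1-\omega}.$$

We can now treat processes of infinite order.

**Corollary 1.** *Let $K=\lfloor n/3\rfloor$ and $0\le\omega\le1/2$. Let $\Theta_n(\omega)$ be the set of $\theta$ that satisfy **A1** and $\sum_{j>K}|\theta_j|\le\omega$. Under **A2′**, for $n$ larger than an absolute constant, the predictor with $B=k=1$ and $\delta=1/10$ satisfies*

$$\sup_{\theta\in\Theta_n(\omega)}\ell(\widehat X_{n+1},\theta)\le C\sigma^2\Big(\omega+\sqrt{\frac{\log n}n}\Big),$$

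*with $C$ depending only on $\kappa$. For Gaussian noise this is the minimax order. If moreover $\omega=\omega_n\gg\sqrt{\log n/n}$, the Gaussian minimax risk is asymptotic to $\sigma^2\omega/(1-\omega)$.*

In particular, $\mathcal R_n(\lfloor n/3\rfloor,B)$ tends to zero for $B\le1$, while its lower limit is at least $1/6$ for $B>1$.

The predictor with $k=1$ has $2K+1$ candidates and is computable in polynomial time. The exact constants are obtained with a large $k$, for which we make no such claim.

## 4 Examples

**A seasonal process.** Take $X_t=\rho X_{t-p}+\sigma\xi_t$ with $0<\rho<1$ and $p\le n/3$. Every fixed linear predictor based on the last $p-1$ values has excess risk at least $\sigma^2\rho^2/(1-\rho^2)$, which is unbounded as $\rho\uparrow1$. The dispersion (2.4) equals

$$\sigma^2\,\frac{\rho(B-\rho)}{1-\rho^2}.$$

It stays below $\sigma^2/2$ for $B=1$, and diverges as $\rho\uparrow1$ for every $B>1$. Corollary 1 covers this process uniformly in $\rho$ and $p$. The hard instances in Theorem 3.3 are arbitrarily small $\ell^1$ perturbations of it.

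**Polynomial decay.** Suppose that **A1** holds and $|\theta_j|\le Aj^{-\gamma}$ with $\gamma>1$. For large $n$, Corollary 1 gives a risk of order at most $n^{1-\gamma}+\sqrt{\log n/n}$, uniformly in $1-\|\theta\|_1$. We do not claim that this is optimal on the smaller class. For a fixed process with fast decay, order selection gives faster rates [11].

## 5 Proofs

By scaling, we take $\sigma=1$ throughout.

### 5.1 Proof of Theorem 3.1

Constants depend only on $\kappa$. The condition on $k$ says that $H\ge\log n$. For a sequence $(A_t)$ of random variables, write

$$\mathsf E A=\frac1T\sum_{t=1}^T\mathbb EA_t,\qquad |A|_T=(\mathsf EA^2)^{1/2}.$$

Let $f_t=f^1_t$, computed from the two-sided process, and put $D_t=\mu_t-f_t$. By stationarity, $\mu_{n+1}-f^s_{n+1}$ has the law of $D_{n+2-s}$. Jensen's inequality gives

$$\ell(\widehat X_{n+1},\theta)\le|D|_T^2 .\tag{5.1}$$

*Step 1: a random candidate.* Draw $k$ independent vectors. Each equals $0$ with probability $q_0/(1-\omega)$, and $B\,\mathrm{sgn}(\theta_j)e_j$ with probability $q_j/(1-\omega)$ for $1\le j\le K$. Let $Q$ be the law of their average, a deterministic probability on $\mathcal N$. Under $v\sim Q$, the variable $\langle v,Z_t\rangle$ has mean $m_t$ and variance $V_t/k$.

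Let $\widetilde m_t$ and $\widetilde V_t$ be the mean and variance of $y_t(v)$ under $Q$. Projection onto an interval is 1-Lipschitz, so

$$\widetilde V_t\le\min(V_t/k,\ H^2).\tag{5.2}$$

*Step 2: the effect of clipping.* Put $\varepsilon_t=X_t-m_t$ and $M_t=\max_{t-K\le s\le t}|\varepsilon_s|$. We have $m_t=\langle\theta',Z_t\rangle$, where $\theta'$ is the mean of $Q$ and $\|\theta'\|_1\le1$. Proposition 2 gives $|X_t-c_t|\le3M_t$, hence $|m_t-c_t|\le4M_t$.

Let $\zeta_t=X_t-[X_t]_t$. Then $|\zeta_t|\le(4M_t-H/2)_+$. Since $(|u|-H/2)_+\le u^2/(2H)$ for all real $u$,

$$|\widetilde m_t-m_t|\le\int\big(|\langle v,Z_t\rangle-c_t|-H\big)_+\,Q(dv)\le\Big(4M_t-\frac H2\Big)_++\frac{V_t}{2kH}.$$

By Proposition 1, $\mathbb E\varepsilon_t^2=1+\mathbb E(\mu_t-m_t)^2\le2$. Lemma 1 and $H\ge\log n$ then yield

$$\mathbb E(4M_t-H/2)_+^2\le(K+1)\,\mathbb E(4|\varepsilon_0|-H/2)_+^2\le Cne^{-cH^2}\le C/n .$$

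By Minkowski's inequality, Lemma 1 and Proposition 1,

$$(\mathbb EV_t^2)^{1/2}\le\sum_{j=0}^K\frac{q_j}{1-\omega}\big(\mathbb E(U_{t,j}-m_t)^4\big)^{1/2}\le C\,\mathbb EV_t\le CB^2 .$$

From (2.1), $B^4/(kH)^2=4B^2r/(k\delta)$. The condition on $k$ gives $r/(k\delta)\ge8L\log^2n/(T\delta^2)\ge1/n$. Using Proposition 1 once more, we obtain

$$y:=|\mu-\widetilde m|_T\le B\sqrt{\frac{\omega}{1-\omega}}+C\sqrt{\frac r{k\delta}},\qquad z:=|\zeta|_T\le C\sqrt{\frac r{k\delta}}.\tag{5.3}$$

*Step 3: a pathwise inequality.* Put $g_t=[X_t]_t-f_t$ and $d_t=\widetilde m_t-f_t$. For $|u|\le\delta$ we have $\log(1+u)\ge u-u^2/(2(1-\delta))$. Hence, for each $v\in\mathcal N$,

$$0\ge\log w^1_{T+1}(v)\ge-kL+\eta\sum_{t=1}^Tg_t\big(y_t(v)-f_t\big)-\frac{\eta^2}{2(1-\delta)}\sum_{t=1}^Tg_t^2\big(y_t(v)-f_t\big)^2 .$$

Integrate against $Q$, take expectations and divide by $\eta T$. As $kL/(\eta T)=r/2$,

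$$\mathsf E(gd)\le\frac r2+\frac{\eta}{2(1-\delta)}\,\mathsf E\big(g^2\widetilde V+g^2d^2\big).\tag{5.4}$$

*Step 4: conclusion.* Let $x=|D|_T$, which is finite because $|D_t|\le|\xi_t|+3M_t+H$. If $x\le y$, then (5.1) and (5.3) prove the theorem. So assume $x>y$. Since $d=D-(\mu-\widetilde m)$, we have $|d|_T\le2x$.

The variables $D_t$, $d_t$ and $\widetilde V_t$ are $\mathcal F_{t-1}$-measurable, and $g_t=\xi_t+D_t-\zeta_t$. Therefore

$$\mathsf E(gd)=\mathsf E(Dd)-\mathsf E(\zeta d)\ge x^2-xy-2xz .$$

Since $f_t$ lies in the clipping interval, $|g_t|\le\min(|X_t-f_t|,2H)$. In particular $\mathbb E[g_t^2\mid\mathcal F_{t-1}]\le1+D_t^2$. By (5.2) and Proposition 1,

$$\mathsf E(g^2\widetilde V)\le\frac{B^2}{k(1-\omega)}+H^2x^2,\qquad \mathsf E(g^2d^2)\le16H^2x^2 .$$

Insert these bounds in (5.4), and use $\eta B^2/k=r$ and $\eta H^2=\delta/4$. This gives

$$(1-5\delta)x^2-(y+2z)x\le\frac r{(1-\delta)(1-\omega)}.$$

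It follows that $(1-5\delta)x\le y+2z+\sqrt{r/(1-\omega)}$. Together with (5.1) and (5.3), this proves (3.1). ∎

### 5.2 Proof of Theorem 3.2

Write $L_0=\log(p/\sqrt n)$, so that $L_0\le\frac12\log n$.

*Upper bound.* Let $p=o(n)$. Take $K=p$, $\delta=1/\log n$ and $k=\lfloor\sqrt n/\log^4n\rfloor$. Then $\omega=0$, $T\sim n$ and $L=L_0+O(\log\log n)\sim L_0$. Also $kr\log^2n=O(\log^{-3/2}n)=o(\delta)$ and $k\delta\to\infty$. Theorem 3.1 bounds the risk by $(1+o(1))r$, and $r\sim B\sqrt{2L_0/n}$.

*Lower bound.* We adapt the independent-blocks prior of the Gaussian sequence model [13]. Fix $\epsilon\in(0,1/2)$ and set

$$a=\frac{\sqrt{2L_0/n}}{(1+\epsilon)^2},\qquad h=\Big\lfloor\frac{(1-\epsilon)B}a\Big\rfloor,\qquad M=\lfloor p/h\rfloor,\qquad N=\lceil(1+\epsilon)n\rceil .$$

For large $n$ we have $h\le\sqrt n$, hence $2M\ge e^{L_0}$.

Take $h$ disjoint blocks of $M$ lags in $\{1,\dots,p\}$. Independently in each block, choose one lag and one sign uniformly, and give that lag the coefficient $\pm a$. All other coefficients are zero. Then $\|\theta\|_1\le(1-\epsilon)B$ and $\|\theta\|^2=ha^2\le a$. Expectations below include this prior.

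Call a coefficient vector *flat* if its polynomial has modulus at most $n^{-1/8}$ on the unit circle. Apply Lemma 2 to the random signs, with variance proxy $a\le\sqrt{\log n/n}$. It shows that, for large $n$, $\theta$ is flat with probability at least $1-1/n$. The same holds after setting any one given block to zero. In particular,

$$\mathbb E\mu_t^2=\mathbb E\int\frac{|\theta(e^{i\lambda})|^2}{|1-\theta(e^{i\lambda})|^2}\ge(1-o(1))\,ha^2.\tag{5.5}$$

*Step 1: the posterior mean is small.* Fix a block, and let $\theta^-$ be $\theta$ with this block set to zero. Condition on a flat value of $\theta^-$, and let $\mathbb E_0$ refer to the process with coefficients $\theta^-$.

Let $\Lambda_1,\dots,\Lambda_{2M}$ be the likelihood ratios of $(X_1,\dots,X_N)$ under the $2M$ possible values of the block, relative to that process. For large $n$, Lemma 3 gives $\mathbb E_0\Lambda_i^{1+\epsilon}\le e^{\epsilon L_0/(1+\epsilon)}$. The posterior probabilities $\pi_i=\Lambda_i/\sum_j\Lambda_j$ therefore satisfy

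$$\mathbb E\Big[\sum_i\pi_i^2\,\Big|\,\theta^-\Big]=\frac1{2M}\mathbb E_0\frac{\sum_i\Lambda_i^2}{\sum_i\Lambda_i}\le\frac{\mathbb E_0\max_i\Lambda_i}{2M}\le\frac{\big(2Me^{\epsilon L_0/(1+\epsilon)}\big)^{1/(1+\epsilon)}}{2M}\le e^{-c_\epsilon L_0},$$

where $c_\epsilon=\epsilon^2/(1+\epsilon)^2$.

Given $\theta^-$ and the data, the conditional mean of the block has squared norm at most $a^2\sum_i\pi_i^2$. Let $\bar\theta=\mathbb E[\theta\mid X_1,\dots,X_N]$. Jensen's inequality, applied block by block, gives

$$\mathbb E\|\bar\theta\|^2\le ha^2\big(e^{-c_\epsilon L_0}+1/n\big)\le2ha^2e^{-c_\epsilon L_0},\qquad \|\bar\theta\|^2\le ha^2.\tag{5.6}$$

*Step 2: reduction to an average over time.* Here $Z_t$ contains $p$ lags. Let $\varphi$ be any predictor and let $n<t\le N$. By stationarity, the Bayes risk of $\varphi$ equals $\mathbb E(\mu_t-\varphi(X_{t-n},\dots,X_{t-1}))^2$. Since $\mathbb E[\mu_t\mid X_1,\dots,X_N]=\langle\bar\theta,Z_t\rangle$, this is at least $\mathbb E\mu_t^2-\mathbb E\langle\bar\theta,Z_t\rangle^2$.

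Put $S=\sup_\lambda|\sum_{s=1}^NX_se^{is\lambda}|$. The number $\langle\bar\theta,Z_t\rangle$ is the coefficient of $z^t$ in $\bar\theta(z)\sum_{s=1}^NX_sz^s$. By Parseval's identity,

$$\sum_{t=n+1}^N\langle\bar\theta,Z_t\rangle^2\le\|\bar\theta\|^2S^2 .$$

Given $\theta$, the spectral density is at most $\epsilon^{-2}$. Lemma 2 thus gives $(\mathbb ES^4)^{1/2}\le C\epsilon^{-2}N\log N$. By (5.6) and the Cauchy–Schwarz inequality,

$$\frac1{N-n}\sum_{t=n+1}^N\mathbb E\langle\bar\theta,Z_t\rangle^2\le C_\epsilon\,ha^2e^{-c_\epsilon L_0/2}\log n=o(ha^2),$$

because $L_0/\log\log n\to\infty$. Averaging over $t$ and using (5.5),

$$\mathcal R_n(p,B)\ge(1-o(1))\,ha^2=(1-o(1))\frac{1-\epsilon}{(1+\epsilon)^2}\,B\sqrt{\frac{2L_0}n}.$$

Letting $\epsilon\downarrow0$ proves (3.2). ∎

### 5.3 Proof of Theorem 3.3

Let $d=\lfloor(p-1)/2\rfloor$. We may assume $d\ge1$. For $b\in\mathbb R^d$ and $0<u<1$, put $\rho=(1-u^2)^{1/(2p)}$ and

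$$P_{u,b}(z)=1-z^p-u\sum_{j=1}^db_j\big(z^j-z^{p-j}\big),\qquad 1-\theta_{u,b}(z)=P_{u,b}(\rho z).\tag{5.7}$$

Fix a closed ball $\mathcal B\subset\mathbb R^d$ centred at zero. For small $u$ and all $b\in\mathcal B$, we have $\|\theta_{u,b}\|_1\le1+2u\|b\|_1<B$, and $\theta_{u,b}$ is causal by Lemma 4.

*Step 1: a limiting regression model.* Transform the data into

$$W=(uX_1,\dots,uX_p),\qquad Y_t=X_t-\rho^pX_{t-p}\quad(p<t\le n).$$

This is a bijection that does not depend on $b$. With $x^u_{t,j}=\rho^juX_{t-j}-\rho^{p-j}uX_{t-p+j}$, the model reads

$$Y_t=\langle b,x^u_t\rangle+\xi_t,\qquad \mu_{n+1}=\rho^pX_{n+1-p}+\langle b,x^u_{n+1}\rangle .$$

Index $W$ modulo $p$. Hold the value of $(W,Y)$ fixed and let $u\to0$. The recursion $uX_t=\rho^puX_{t-p}+uY_t$ gives $uX_t\to W_t$. Hence $x^u_t\to x_t$, where $x_{t,j}=W_{t-j}-W_{t+j}$.

By Lemma 4, the covariance matrix of the Gaussian vector $W$ tends to $I_p$. So the density $\phi_{u,b}$ of $(W,Y)$ converges pointwise, uniformly in $b\in\mathcal B$, to the density of the model

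$$W\sim\mathcal N(0,I_p),\qquad Y_t=\langle b,x_t\rangle+\xi_t\quad(p<t\le n),\tag{5.8}$$

in which the noise is independent of $W$.

Let $\Pi=\mathcal N(0,vI_d)$ with $v>0$. The term $\rho^pX_{n+1-p}$ is observed and $\Pi(\mathcal B)\le1$. Therefore

$$\mathcal R_n(p,B)\ge\iint\min_{c\in\mathbb R}\int_{\mathcal B}\big(c-\langle b,x^u_{n+1}\rangle\big)^2\phi_{u,b}(w,y)\,\Pi(db)\ dw\,dy .$$

The minimum equals $J_2-J_1^2/J_0$, where $J_i=\int_{\mathcal B}\langle b,x^u_{n+1}\rangle^i\phi_{u,b}\,d\Pi$. Each $J_i$ converges pointwise when $u\to0$, and again when $\mathcal B\uparrow\mathbb R^d$. The limits of $J_0$ are positive. Two applications of Fatou's lemma show that $\mathcal R_n(p,B)$ is at least the Bayes risk for $\langle b,x_{n+1}\rangle$ in (5.8). That is,

$$\mathcal R_n(p,B)\ge\mathbb E\,x_{n+1}^\top\Big(v^{-1}I_d+\sum_{t=p+1}^nx_tx_t^\top\Big)^{-1}x_{n+1}.$$

*Step 2: evaluation.* Let $G=\sum_{t=1}^px_tx_t^\top$. Each residue modulo $p$ occurs at most $n/p$ times in $\{p+1,\dots,n\}$, so $\sum_{t=p+1}^nx_tx_t^\top\preceq(n/p)G$. A cyclic shift of $W$ preserves its law, fixes $G$ and shifts the index of $x_t$. Hence

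$$\mathcal R_n(p,B)\ge\frac1p\,\mathbb E\,\mathrm{Trace}\Big[G\Big(v^{-1}I_d+\frac npG\Big)^{-1}\Big]\xrightarrow[v\to\infty]{}\frac{\mathbb E\,\mathrm{rank}(G)}n .$$

It remains to find the rank. Almost surely, no discrete Fourier coefficient of $W$ vanishes. If $Gb=0$, then $W$ has zero cyclic convolution with the sequence equal to $\pm b_j$ at $\pm j$ and zero elsewhere. That sequence is therefore zero. As $2d<p$, the residues $\pm1,\dots,\pm d$ are distinct, so $b=0$. Thus $G$ has rank $d$ almost surely. ∎

### 5.4 Proof of Corollary 1

With $K=\lfloor n/3\rfloor$ we have $T\ge n/3$ and $r\le C\sqrt{\log n/n}$. For $k=1$ and $\delta=1/10$, the condition of Theorem 3.1 holds for large $n$, and (3.1) gives the upper bound. The matching lower bound follows from (3.2) with $p=K$ and from Proposition 3.

For the last statement, take $\delta=1/\log n$ and $k=\lfloor\sqrt n/\log^4n\rfloor$. Since $r=o(\omega)$, (3.1) bounds the risk by $(1+o(1))\,\omega/(1-\omega)$. Proposition 3 gives the reverse inequality. ∎

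### 5.5 Proof of Proposition 3

Fix $0<\omega'<\omega$. For $J>K$, let $\theta(z)=(1-\omega)z+\omega'z^J$, which belongs to the class. Put $\alpha(\lambda)=1-(1-\omega)e^{i\lambda}$, so that

$$|\alpha|^2=\omega^2+(1-\omega)|1-e^{i\lambda}|^2 .$$

Expanding the Poisson kernel, the spectral density is

$$\frac1{|\alpha-\omega'e^{iJ\lambda}|^2}=F(\lambda)\Big(1+2\,\mathrm{Re}\sum_{l\ge1}(\omega'/\alpha)^le^{ilJ\lambda}\Big),\qquad F=\frac1{|\alpha|^2-\omega'^2}.$$

The series is dominated by a geometric series of ratio $\omega'/\omega$. By the Riemann–Lebesgue lemma, each autocovariance converges to that of $F$ as $J\to\infty$.

The conditional variance of $X_{n+1}$ given $X_1,\dots,X_n$ therefore converges to its value under $F$. By the Kolmogorov–Szegő formula, that value is at least $\exp\int\log F$. No predictor has mean squared error below the conditional variance, so the supremum in the statement is at least $\exp(\int\log F)-1$.

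Finally let $\omega'\uparrow\omega$. Monotone convergence and $\int\log|1-e^{i\lambda}|=0$ give $\exp\int\log F\to1/(1-\omega)$. ∎

### 5.6 Technical Lemmas

**Lemma 1.** *Assume **A2′**, and let $Y=\sum_ia_i\xi_i$ with $0<\sum_ia_i^2<\infty$. Then $\mathbb P(|Y|>x)\le2\exp(-x^2/(2\kappa^2\mathbb EY^2))$ for $x>0$, and $(\mathbb EY^4)^{1/2}\le4\kappa^2\mathbb EY^2$.*

*Proof.* By independence and Fatou's lemma, $\mathbb Ee^{uY}\le\exp(\kappa^2u^2\mathbb EY^2/2)$. Apply Chernoff's bound and integrate the tail. ∎

**Lemma 2.** *Let $P$ be a random polynomial of degree at most $N$, with $N\ge2$. Suppose that at each point of the unit circle, its real and imaginary parts are centred and sub-Gaussian with variance proxy $s^2$. Then $S=\sup_{|z|=1}|P(z)|$ satisfies*

$$\mathbb P(S>x)\le28Ne^{-x^2/(16s^2)},\qquad(\mathbb ES^4)^{1/2}\le Cs^2\log N .$$

*Proof.* Bernstein's inequality gives $|P'|\le NS$ on the circle. Hence $S$ is at most twice the maximum of $|P|$ over $7N$ equally spaced points. A union bound over the real and imaginary parts at these points gives the tail bound. Integrating it gives the moment bound. ∎

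**Lemma 3.** *Let the noise be Gaussian and fix $\epsilon\in(0,1)$. Let $\theta^0$ be finitely supported with $\sup_{|z|=1}|\theta^0(z)|\le n^{-1/8}$, and let $\theta^1=\theta^0\pm ae_j$ with $a=a_n\to0$. The likelihood ratio $\Lambda$ of $(X_1,\dots,X_N)$ under $\theta^1$ against $\theta^0$ satisfies*

$$\log\mathbb E_0\Lambda^{1+\epsilon}\le(1+o(1))\,\epsilon(1+\epsilon)\frac{Na^2}2,$$

*uniformly in $\theta^0$, $j$ and $N$.*

*Proof.* For large $n$, both vectors are causal by the maximum modulus principle. Their spectral densities satisfy $F_0=1+o(1)$ and $F_1-F_0=\pm2a\cos(j\lambda)+o(a)$, uniformly.

Let $\Sigma_0$ and $\Sigma_1$ be the two covariance matrices. Let $\nu_1,\dots,\nu_N$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Then $\max_i|\nu_i|=O(a)$, and Parseval's identity gives

$$\sum_i\nu_i^2\le(1+o(1))\|\Sigma_1-\Sigma_0\|_F^2\le(1+o(1))\,N\int(F_1-F_0)^2=(2+o(1))Na^2 .$$

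A Gaussian integration gives $\mathbb E_0\Lambda^{1+\epsilon}=\prod_i(1+\nu_i)^{-\epsilon/2}(1-\epsilon\nu_i)^{-1/2}$. The logarithm of the $i$-th factor is $\epsilon(1+\epsilon)\nu_i^2/4+O(|\nu_i|^3)$, and the claim follows. ∎

**Lemma 4.** *Let $\mathcal B\subset\mathbb R^d$ be bounded. For small $u$, the vector $\theta_{u,b}$ in (5.7) is causal for all $b\in\mathcal B$. As $u\to0$, the covariance matrix of $(uX_1,\dots,uX_p)$ tends to $I_p$, uniformly on $\mathcal B$.*

*Proof.* All limits below are uniform on $\mathcal B$. The polynomial $P=P_{u,b}$ is real and satisfies $z^pP(1/z)=-P(z)$. Its zero set is therefore invariant under $z\mapsto1/\bar z$.

Surround the $p$-th roots of unity by small disjoint annular sectors, each invariant under this map. By Rouché's theorem, for small $u$ each sector contains exactly one zero $z_l$ of $P$. This zero is fixed by the map, so $|z_l|=1$. The zeros of $P(\rho z)$ then have modulus $1/\rho>1$, which proves causality.

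Write $1/P(z)=\sum_{l=1}^pa_l/(1-z/z_l)$. As $u\to0$, we have $z_l\to e^{2\pi il/p}$ and $a_l=-1/(z_lP'(z_l))\to1/p$. The moving-average coefficients of $X$ are $\rho^j\sum_la_lz_l^{-j}$ for $j\ge0$. Hence, for $s\ge0$,

$$\mathbb EX_0X_s=\rho^s\sum_{l,l'}\frac{a_l\bar a_{l'}z_l^{-s}}{1-\rho^2z_{l'}/z_l}.$$

The terms with $l\ne l'$ stay bounded, while $u^2/(1-\rho^2)\to p$. So $u^2\,\mathbb EX_0X_s\to p^{-1}\sum_le^{-2\pi ils/p}$. This limit equals 1 for $s=0$ and 0 for $0<s<p$. ∎
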